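\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Exact Block Multi-Convex Lifting of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lifted proximal operator machine (LPOM) of Li, Fang and Lin replaces the training of a feed-forward network by a block multi-convex problem in the weights and activations. The replacement has an error of order $1/\mu$, where $\mu$ is the penalty parameter. We show that this error can be removed while keeping the same variables and block multi-convexity. For sigmoid, tanh, softplus and the standard ELU, a closed-form penalty makes the lifted problem \emph{exact} for finite $\mu$, at any depth and on any bounded set of weights. It can also be made convex in all activations jointly. Our main theorem determines \emph{all} non-decreasing Lipschitz activations that have an exact multi-convex penalty: their difference quotients must be locally bounded away from zero and satisfy a Dini condition. For leaky ReLU with slope $\alpha$, which fails this condition, we reduce the error to $O(\mu^{-(1+\sqrt\alpha)/(1-\sqrt\alpha)})$ and prove that no multi-convex penalty does better. For ReLU, the rate of LPOM is optimal.
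\end{abstract}

\section{Introduction}
Lifted methods treat the activations of a neural network as free variables and penalize their deviation from the forward pass. The central structural result is Theorem~1 of \citet{li2019}: for a convex loss and a non-decreasing activation, the LPOM objective is block multi-convex. That is, it is convex in the weights or the activations of any one layer when everything else is fixed. Fenchel lifted networks \citep{gu2020} and lifted Bregman training \citep{wang2023} rest on the same penalty.

This objective only approximates the training loss. Its minimum over the activations is a lower bound for the loss, and for every non-constant activation there are data on which the two optimal values differ by order $1/\mu$. Exact penalties are known \citep{cui2020,liu2023,lage2026}, but they give up convexity in the weights and activations of a layer. It is natural to ask whether one objective can have both properties and, if not, how accurate a multi-convex objective can be.

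We answer these questions as follows.
\begin{itemize}
\item We strengthen the theorem of \citet{li2019} from an approximate to an exact reformulation, with no new variables. If $|\phi''|\le c\phi'$, the penalty has a closed form, and the problem can be made convex in just two blocks, all weights and all activations (Theorems~\ref{thm:general} and~\ref{thm:explicit}).
\item We give a necessary and sufficient condition on the activation for an exact multi-convex penalty to exist (Theorem~\ref{thm:char}). No smoothness is assumed.
\item For activations with kinks, we find the best exponent in the error bound. It is $(1+\sqrt\kappa)/(1-\sqrt\kappa)$, where $\kappa$ is the ratio of the slopes at the sharpest kink (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This improves on LPOM whenever $\kappa>0$.
\end{itemize}
Table~\ref{tab} lists the outcome for every activation tabulated by \citet{li2019}. Our results concern the formulation. We do not propose a solver or report experiments.

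\begin{table}[t]
\centering
\caption{Worst-case gap between the training loss and the lifted objective as $\mu\to\infty$. Here $r(\kappa)=(1+\sqrt\kappa)/(1-\sqrt\kappa)$. No penalty improves the last column, except possibly for the arbitrary $\varepsilon>0$.}
\label{tab}
\medskip
\begin{tabular}{l||c|l}
\hline
activation & LPOM & this paper\\
\hline\hline
sigmoid, tanh, softplus & $\Theta(\mu^{-1})$ & $0$ for finite $\mu$\\
ELU, $\alpha=1$ & $\Theta(\mu^{-1})$ & $0$ for finite $\mu$\\
ELU, $\alpha\ne1$ & $\Theta(\mu^{-1})$ & $O(\mu^{-r(\kappa)+\varepsilon})$, $\kappa=\min(\alpha,1/\alpha)$\\
leaky ReLU, $0<\alpha<1$ & $\Theta(\mu^{-1})$ & $\Theta(\mu^{-r(\alpha)})$\\
ReLU & $\Theta(\mu^{-1})$ & $\Theta(\mu^{-1})$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
Let $X^1\in\R^{n_1\times m}$ hold $m$ training samples with labels $L$, and let layer $i$ have $n_i$ neurons. Given weights $W=\{W^i\}_{i=1}^{n-1}$ and an element-wise activation $\phi$, the forward pass and the training loss are
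\begin{equation}
\bar X^1=X^1,\qquad \bar X^i=\phi(W^{i-1}\bar X^{i-1})\quad(i=2,\dots,n),\qquad \cL(W)=\ell(\bar X^n,L).
\end{equation}
A lifted method introduces variables $X=\{X^i\}_{i=2}^n$ and minimizes
\begin{equation}\label{eq:F}
F_P(W,X)=\ell(X^n,L)+\sum_{i=2}^n\mu_i\,\mathbf 1^TP(X^i,W^{i-1}X^{i-1})\mathbf 1,
\end{equation}
where $\mu_i>0$, the function $P(x,y)$ acts element-wise, and $\mathbf 1$ is a vector of ones.

\citet{carreira2014} took $P=\frac12(x-\phi(y))^2$, which is generally not convex in $y$. \citet{zhang2017} and \citet{askari2018} obtained multi-convex models, but their penalties need not vanish on the forward pass. Up to an additive constant, LPOM \citep{li2019,li2022} is \eqref{eq:F} with $P$ equal to
\begin{equation}\label{eq:B}
B(x,y)=g^*(x)+g(y)-xy,\qquad g(y)=\int_0^y\phi(t)\,dt,
\end{equation}
where $g^*$ is the convex conjugate of $g$. \citet{gu2020} derived \eqref{eq:B} from the Fenchel--Young inequality and showed that it yields a lower bound for the training problem. \citet{wang2023} read it as a Bregman distance; see \citet{wang2025} for a survey. \citet{zach2019} studied lifted energies with geometrically decreasing layer weights, a device we borrow for joint convexity.

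Exactness has been obtained along a different line. \citet{cui2020} used $\ell_1$ penalties on the layer equations. For leaky ReLU, \citet{liu2023} imposed $x\ge\phi(y)$ and penalized $x-\phi(y)$. \citet{lage2026} used this epigraph penalty for convex activations when optimizing over the input of a fixed network, and gave an explicit threshold for exactness. These penalties are not convex in $y$. Exact convex programs also exist for certain architectures \citep{pilanci2020}, but they enumerate activation patterns and use far more variables.

Our tools come from the study of separately convex functions. We build penalties as suprema over the points of the graph of $\phi$, in the manner of \citet{fitzpatrick1988}. Dini conditions appear in the work of \citet{kurka2017} on diagonal restrictions of separately convex functions, and in Hopf's boundary lemma, where barriers are built from a regularized distance \citep{lieberman1985}. Our barrier at a kink is a truncation of the function of \citet{burkholder1988}. The matching lower bound adapts the staircase argument of \citet[Lemma~9]{boros2013}, who attribute the method to Kirchheim.

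\section{Exact Multi-Convex Lifting}
Throughout, $\phi:\R\to\R$ is non-decreasing, non-constant and $\gamma$-Lipschitz, and $\ell(\cdot,L)$ is finite and convex.

\subsection{Reformulation by Separately Convex Penalties}
We call $P:\R^2\to[0,\infty]$ a \emph{penalty} if it is separately convex (convex in each variable when the other is fixed), finite on $\phi(\R)\times\R$, and zero on the graph $\{x=\phi(y)\}$. It has \emph{order} $p\ge1$ if
\[
P(x,y)\ge|x-\phi(y)|^p\qquad\text{for all }x,y.
\]
Monotonicity of $\phi$ is no restriction here. If such a $P$ exists for a continuous $\phi$, then the level sets of $\phi$ are intervals, so $\phi$ is monotone.

The function $B$ is a penalty, since
\begin{equation}\label{eq:Bint}
B(\phi(t),y)=\int_y^t(\phi(t)-\phi(\tau))\,d\tau .
\end{equation}
Moreover $g^*(x)\ge x(y+h)-g(y)-\phi(y)h-\gamma h^2/2$ for all $h$. Maximizing over $h$ shows that $2\gamma B$ has order $2$.

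The order controls the accuracy of the lifting. Fix $R>0$, and let $\cW$ be the set of weights whose induced matrix norms satisfy $\|W^i\|_1,\|W^i\|_2\le R$. Let $G$ bound the absolute entries of the subgradients of $\ell(\cdot,L)$ at $\bar X^n$ for $W\in\cW$. By compactness, $G$ can be taken finite. Put $G_i=G(\gamma R)^{n-i}$.

\begin{theorem}\label{thm:general}
Let $P$ be a penalty of order $p$. Then $F_P$ is block multi-convex, and it is jointly convex in $W$. For every $W\in\cW$ the following hold.
\begin{enumerate}
\item[(i)] If $p=1$ and $\mu_i>G_i$ for all $i$, then $\min_XF_P(W,X)=\cL(W)$, and the forward pass is the only minimizer.
\item[(ii)] If $p>1$, then $0\le\cL(W)-\inf_XF_P(W,X)\le m\sum_{i=2}^nn_iG_i(G_i/\mu_i)^{1/(p-1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each penalty term of \eqref{eq:F}, a given block enters at most one argument of $P$, and does so linearly. Each term contains only one weight matrix. This gives the convexity claims.

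The rest is the usual propagation of residuals. Let $E^i=X^i-\phi(W^{i-1}X^{i-1})$, and let $|\cdot|_1$ denote the sum of the absolute entries. Then $|X^i-\bar X^i|_1\le|E^i|_1+\gamma R\,|X^{i-1}-\bar X^{i-1}|_1$. Convexity gives $\ell(X^n,L)\ge\cL(W)-G|X^n-\bar X^n|_1$. Hence
\[
F_P(W,X)\ge\cL(W)+\sum_{i=2}^n\sum_{k,l}\big(\mu_i|E^i_{kl}|^p-G_i|E^i_{kl}|\big),
\]
while $F_P(W,\bar X)=\cL(W)$. This proves (i). For (ii), a summand is negative only if $|E^i_{kl}|\le(G_i/\mu_i)^{1/(p-1)}$.
\end{proof}

The task is therefore to find penalties of order less than $2$. For the common smooth activations, $B$ has just enough curvature to convexify the $\ell_1$ penalty.

\begin{theorem}\label{thm:explicit}
Suppose that $\phi'$ exists, is locally Lipschitz, and satisfies $|\phi''|\le c\phi'$ almost everywhere for some $c>0$. Then
\begin{equation}\label{eq:explicit}
P(x,y)=|x-\phi(y)|+cB(x,y)
\end{equation}
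is a penalty of order $1$. If $\mu_{i-1}\ge4\gamma^2R^2\mu_i$ for $i=3,\dots,n$, then $F_P(W,\cdot)$ is jointly convex in $X$ for every $W\in\cW$.
\end{theorem}
\begin{proof}
The functions $cg\mp\phi$ are convex, because their second derivatives are $c\phi'\mp\phi''\ge0$. Since $g'$ is $\gamma$-Lipschitz, $g^*(x)-x^2/(2\gamma)$ is convex. Write
\[
P=\max_{\pm}\big\{\pm x+cg(y)\mp\phi(y)\big\}+c\Big(g^*(x)-\frac{x^2}{2\gamma}\Big)+c\Big(\frac{x^2}{2\gamma}-xy\Big).
\]
The first two terms are jointly convex and the third is separately convex. So $P$ is a penalty, and it has order $1$ because $B\ge0$.

Apart from a linear function of $X^2$, the third term contributes to $F_P(W,\cdot)$ the quadratic form
\[
c\sum_{i=2}^n\frac{\mu_i}{2\gamma}\|X^i\|_F^2-c\sum_{i=3}^n\mu_i\langle X^i,W^{i-1}X^{i-1}\rangle .
\]
This form is non-negative, hence convex, because
\[
\mu_iR\|X^i\|_F\|X^{i-1}\|_F\le\frac{\mu_i}{4\gamma}\|X^i\|_F^2+\mu_i\gamma R^2\|X^{i-1}\|_F^2\le\frac{\mu_i}{4\gamma}\|X^i\|_F^2+\frac{\mu_{i-1}}{4\gamma}\|X^{i-1}\|_F^2.\qedhere
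\]
\end{proof}

The hypothesis says that $g$ is self-concordant in the sense of \citet{bach2010}. It holds with $c=1$ for sigmoid, softplus and ELU with $\alpha=1$, and with $c=2$ for tanh.

\subsection{Advantages over LPOM}
The conditions on $\mu_i$ in Theorems~\ref{thm:general}(i) and~\ref{thm:explicit} can be met together by choosing $\mu_n,\mu_{n-1},\dots$ in turn. Training over $\cW$ is then equivalent to a biconvex problem in $(W,X)$. At a local minimizer with finite value, $X$ minimizes the convex function $F_P(W,\cdot)$ and so equals the forward pass. Thus the local minimizers of the two problems correspond, as do the global ones.

LPOM is not exact even for one neuron. For $z\in\R$, let the \emph{test problem at $z$} have a scalar weight $w$, two inputs equal to $1$, labels $\phi(z)\pm1$, and the least-squares loss. Then $\cL(w)=1+(\phi(w)-\phi(z))^2$ has minimum $1$. The lifted objective is
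\begin{equation}\label{eq:test}
F_P=\tfrac12(x_1-\phi(z)-1)^2+\tfrac12(x_2-\phi(z)+1)^2+\mu P(x_1,w)+\mu P(x_2,w).
\end{equation}
Let $\Delta_P(z,\mu)=1-\inf_{w,x_1,x_2}F_P\ge0$ be the gap between the optimal values. Take $w=z$, set one of $x_1,x_2$ to $\phi(z)$, and set the other to $\phi(z)+e$. This gives
\begin{equation}\label{eq:gap}
\Delta_P(z,\mu)\ge|e|-e^2/2-\mu P(\phi(z)+e,z)\qquad\text{for all }e\in\R.
\end{equation}
Since $\phi$ is Lipschitz and non-constant, there are $z$ and $a>0$ with $\phi'(z)>a$. By \eqref{eq:Bint}, $B(\phi(z)+e,z)\le e^2/a$ for small $e>0$. The choice $e=a/(4\mu)$ yields $\Delta_B(z,\mu)\ge a/(16\mu)$ for large $\mu$. Together with Theorem~\ref{thm:general}(ii), this shows that the worst-case error of LPOM is $\Theta(1/\mu)$ for every activation.

Exactness has a cost, which all exact penalties share. For $W\in\cW$, the pair $(W,\bar X)$ minimizes an exact $F_P$ in each block separately. Plain block coordinate descent therefore stops there, and a solver would need smoothing, continuation in $\mu$, or joint steps.

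\section{Lifting General Activations}

\subsection{Activations with an Exact Penalty}
For $h\ne0$ and integers $k\ge0$, define
\[
s(z,h)=\frac{\phi(z+h)-\phi(z)}{h},\qquad
\omega_k(z)=\max\big\{|s(z,h)-s(z,h')|:\ |h|,|h'|\in[2^{-k-1},2^{-k}]\big\}.
\]
The signs of $h$ and $h'$ may differ. We call $\phi$ \emph{Dini regular} if, for every compact interval $J$,
\begin{equation}\label{eq:dini}
\inf_{z\in J,\ 0<|h|\le1}s(z,h)>0\qquad\text{and}\qquad\sup_{z\in J}\sum_{k=0}^\infty\omega_k(z)<\infty .
\end{equation}
Our main theorem is the following.

\begin{theorem}\label{thm:char}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The activation $\phi$ is Dini regular.
\item[(b)] There is a penalty of order $1$.
\item[(c)] For every $R>0$ there are a penalty $P$ and a finite $\mu>0$ such that $\Delta_P(z,\mu)=0$ for all $|z|\le R$.
\end{enumerate}
\end{theorem}

The proof is in the Supplementary Material. By Theorem~\ref{thm:general}, a Dini regular activation has one penalty that is exact for every architecture, data set and convex loss. For any other activation, exactness already fails on a bounded family of one-neuron problems.

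Condition \eqref{eq:dini} forces $\phi'$ to exist and be positive everywhere. Conversely, it holds if $\phi'$ is positive and locally H\"older continuous. So an activation made of finitely many $C^2$ pieces has an exact penalty if and only if it has no kink and no point of zero slope.

\subsection{Activations with Kinks}
For $0\le\kappa<1$, put
\[
p(\kappa)=\frac{2}{1+\sqrt\kappa},\qquad r(\kappa)=\frac1{p(\kappa)-1}=\frac{1+\sqrt\kappa}{1-\sqrt\kappa}.
\]

\begin{theorem}\label{thm:upper}
Let $\phi$ be strictly increasing and let $0<\kappa<1$. Suppose that for every compact interval $J$ there is $\delta>0$ with $s(z,h)\ge\kappa\,s(z,h')$ for all $z\in J$ and $0<|h|,|h'|\le\delta$. Then there is a penalty of order $p(\kappa)$. With all $\mu_i=\mu$, its error is $O(\mu^{-r(\kappa)})$, uniformly on $\cW$.
\end{theorem}

For leaky ReLU, $\phi(y)=\max(\alpha y,y)$, we may take $\kappa=\alpha$, and there is a closed form. With $q=\sqrt\alpha$, $p=p(\alpha)$ and $t_+=\max(t,0)$, it is
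\begin{equation}\label{eq:leaky}
P(x,y)=\frac2q\,M_+^{p-1}(N+qM)_++(\phi(y)-x)_+^p,\qquad M=\max(x,-qy),\quad N=\min(x,-qy).
\end{equation}
For example, $\alpha=1/4$ gives the error $O(\mu^{-3})$. The next theorem shows that the exponent is optimal.

\begin{theorem}\label{thm:lower}
Let $0\le a<b$, $\delta>0$ and $J=[z-\delta,z+\delta]$. Suppose that $\phi(z+h)-\phi(z)\ge\max(ah,bh)$ for all $|h|\le\delta$, or that $\phi(z+h)-\phi(z)\le\min(ah,bh)$ for all $|h|\le\delta$. There is $c_0>0$, depending only on $a,b,\delta$, such that
\[
\Delta_P(z,\mu)\ge c_0\min\big\{1,(\mu\bar P)^{-r(a/b)}\big\}
\]
for every $\mu>0$, every penalty $P$, and every upper bound $\bar P>0$ for $P$ on $\phi(J)\times J$.
\end{theorem}

Both theorems and formula \eqref{eq:leaky} are proved in the Supplementary Material. A finite $\bar P$ always exists, since a separately convex function on a rectangle is largest at a corner. The bound involves $P$ only through $\bar P$, so it also covers uniformly bounded families of penalties that vary with $\mu$.

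Taking $(a,b)=(\alpha,1)$ settles leaky ReLU, and taking $(a,b)=(0,1)$ shows that LPOM has the optimal rate for ReLU. More generally, let $\phi$ consist of finitely many $C^1$ pieces and have positive one-sided derivatives. Let $\kappa<1$ be the least ratio of the smaller to the larger one-sided derivative at a point. By uniform continuity, Theorem~\ref{thm:upper} applies with every ratio below $\kappa$. Theorem~\ref{thm:lower} applies with every ratio in $(\kappa,1)$. So the supremum of the attainable exponents is $r(\kappa)$. This covers ELU with $\alpha\ne1$.

The lower bounds concern objectives \eqref{eq:F}, which use only the variables of LPOM. They can be avoided with an additional gate variable $\theta\in[\alpha,1]$ for each activation. Indeed, for ReLU and leaky ReLU, $|x-\theta y|+\phi(y)-\theta y$ is convex in each of its three variables, and its minimum over $\theta$ is zero on the graph and at least $|x-\phi(y)|$ elsewhere.

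\section{Conclusions}
Block multi-convexity does not require the approximation error of LPOM. With the same variables, an exact penalty exists precisely for the Dini regular activations, and it has a closed form for the usual smooth ones. At a kink, the ratio of the slopes determines the best exponent of the error. It remains to design solvers that exploit these penalties and to find the corresponding characterization for activations that are not element-wise.

\newpage
\section{Supplementary Material}
By \emph{reflection} we mean replacing $\phi(y)$ by $-\phi(-y)$ and $P(x,y)$ by $P(-x,-y)$. This exchanges the two sides of the graph. It preserves penalties, their orders, Dini regularity and the hypothesis of Theorem~\ref{thm:upper}. We often use the following fact: if a convex function $f$ vanishes at $t_0$, then $f(t)/|t-t_0|$ does not decrease as $t$ moves away from $t_0$ on either side.

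\subsection{From Local Barriers to a Penalty}

\begin{lemma}\label{lem:env}
Let $\phi$ be strictly increasing and let $1\le p\le2$. Suppose that for every compact interval $J$ there are $\delta\in(0,1]$ and $C>0$ such that each $z\in J$ has a separately convex $K_z:\R^2\to\R$ with
\begin{enumerate}
\item[(K1)] $K_z(\phi(z+v)-\phi(z),v)\le0$ for $|v|\le\delta$;
\item[(K2)] $K_z(u,0)\ge u^p$ for $0\le u\le1$;
\item[(K3)] $K_z(u,v)\le C(|u|+|v|+(-uv)_+)$ for all $u,v$.
\end{enumerate}
Suppose that the same holds for the reflection of $\phi$. Then there is a penalty of order $p$.
\end{lemma}
\begin{proof}
For $z\in[j,j+1)$ with $j\in\mathbb Z$, use the barriers and constants of $J=[j,j+1]$. Let $\varepsilon>0$ be the minimum of $|\phi(z'\pm\delta)-\phi(z')|$ over $z'\in J$ and both signs. Define
\[
H_z(x,y)=K_z(u,v)-C(\delta^{-1}+\varepsilon^{-1})uv,\qquad u=x-\phi(z),\quad v=y-z.
\]
This function is separately convex. On the set $Q=\{u\ge\varepsilon,v\ge\delta\}\cup\{u\le-\varepsilon,v\le-\delta\}$ we have $|u|+|v|\le(\delta^{-1}+\varepsilon^{-1})uv$. So $H_z\le0$ there by (K3). A point of the graph with $|v|\ge\delta$ lies in $Q$. At the other points of the graph, (K1) and $uv\ge0$ give $H_z\le0$.

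Hence $P_+=\sup_{z\in\R}(H_z)_+$ is separately convex and vanishes on the graph. Consider a point $(\phi(t),y)$. If $z\ge\max(t,y)+1$ or $z\le\min(t,y)-1$, then $(u,v)\in Q$. The remaining $z$ lie in a bounded set, on which (K3) bounds $H_z(\phi(t),y)$ from above. Thus $P_+$ is a penalty.

Taking $z=y$ gives $P_+(x,y)\ge(x-\phi(y))^p$ when $0\le x-\phi(y)\le1$. Reflection gives a penalty $P_-$ for the other side. Since $2\gamma B$ has order $2$ and $p\le2$, the sum $P_++P_-+2\gamma B$ has order $p$.
\end{proof}

\subsection{Proof of Theorem 3}

\subsubsection{(a) implies (b)}
If $P$ has order $1$ for $\lambda\phi$ with $\lambda>0$, then $P(\lambda x,y)/\lambda$ has order $1$ for $\phi$. So we may assume $\gamma\le1/4$. Fix a compact interval $J$. Let $\alpha\in(0,1/4]$ and $V<\infty$ be the infimum and the supremum in \eqref{eq:dini}. For $z\in J$ we construct $K_z$ as in Lemma~\ref{lem:env}, with $p=\delta=1$ and with $C$ depending only on $\alpha$ and $V$.

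\emph{Step 1: smoothing the slopes.} Put $s(h)=s(z,h)$ for $0<|h|\le1$ and $s(h)=s(z,1)$ for $|h|>1$. Then $\alpha\le s\le1/4$. For $k\in\mathbb Z$, let $\omega_k$ be the oscillation of $s$ on $\{2^{-k-1}\le|h|\le2^{-k}\}$. We have $\omega_{-1}\le\omega_0$ and $\omega_k=0$ for $k\le-2$, so $\sum_k\omega_k\le2V$.

Choose a smooth probability density $\eta$ supported in $[-T,T]$ with $\int|\eta'|\le\alpha$ and $\int|\eta''|\le\alpha$. Dilating a fixed density achieves this with $T$ depending only on $\alpha$. Let $S(\tau,t)=\{s(h):|\log|h|-\tau|<t\}$, and set
\[
s^+(\tau)=\sup S(\tau,T+1),\qquad s^-(\tau)=\inf S(\tau,T+1),\qquad \Omega(\tau)=\operatorname{diam}S(\tau,2T+1)\le\tfrac14 .
\]
The functions $s^\pm$ are bounded and semicontinuous. Define the smooth functions $a=\frac12(s^++s^-)*\eta$ and $b=\frac12(s^+-s^-)*\eta$. For $|\sigma-\tau|\le T$ we have $S(\tau,1)\subset S(\sigma,T+1)\subset S(\tau,2T+1)$. Using also $\int\eta'=\int\eta''=0$, we obtain, at every $\tau$,
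\begin{gather}
|s(h)-a|\le b\quad\text{whenever }|\log|h|-\tau|<1,\label{eq:ab1}\\
\alpha\le a-b\le a+b\le\tfrac14,\qquad b\le\Omega/2,\qquad |a'|,|a''|,|b'|,|b''|\le\alpha\Omega.\label{eq:ab2}
\end{gather}

\emph{Step 2: a regularized distance.} With $\rho=\sqrt{u^2+v^2}$ and $\tau=\log\rho$, put
\[
D(u,v)=u-a(\tau)v-b(\tau)\rho,\qquad D(0,0)=0 .
\]
This function is continuous, and smooth away from the origin. By \eqref{eq:ab2}, $D\le2\rho$ and $D(u,0)\ge u/2$ for $u\ge0$. If $u=s(v)v$ with $0<|v|\le1$, then $|v|\le\rho\le2|v|$. So \eqref{eq:ab1} gives
\begin{equation}\label{eq:Dgraph}
D(s(v)v,v)\le b|v|-b\rho\le0 .
\end{equation}

Let $w=a'v/\rho+b'+b$. Then $D_u=1-w\rho_u$ and $D_v=-a-w\rho_v$. By \eqref{eq:ab2}, $|w|\le b+\alpha/2$ and $|w|\le\Omega$. Hence $D_u\ge3/4$ and $D_v\le-\alpha/2$. Let $\partial$ denote either $\partial_u$ or $\partial_v$. We have $|\partial\rho|\le1$, while $|\partial\tau|$, $|\partial^2\rho|$ and $|\partial(v/\rho)|$ are at most $1/\rho$. Thus $|\partial w|\le4\alpha\Omega/\rho\le\Omega/\rho$, and
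\begin{equation}\label{eq:Dder}
(\partial D)^2\ge\alpha^2/4,\qquad|\partial^2D|\le3\Omega(\tau)/\rho .
\end{equation}

\emph{Step 3: convexification.} Let $\Theta=\exp(2T+2)$. Consecutive closed dyadic ranges of $|h|$ intersect. Therefore $\Omega(\tau)$ is at most the sum of $\omega_k$ over those $k$ with $2^{-k}/\Theta<\rho<\Theta2^{-k}$. For $d>0$, define
\[
\nu(d)=\sum_{k\ge-1}\omega_k\,2^k\Theta\Big(2-\frac{2^kd}{2\Theta}\Big)_+ .
\]
The sum is locally finite, so $\nu$ is continuous. It satisfies
\begin{equation}\label{eq:nu}
\Omega(\tau)/\rho\le\nu(d)\quad\text{for }0<d\le2\rho,\qquad\int_0^\infty\nu=4\Theta^2\sum_k\omega_k\le8\Theta^2V .
\end{equation}
Set $\Psi(d)=0$ for $d\le0$, and
\[
\Psi(d)=2\int_0^d\exp\Big(12\alpha^{-2}\int_0^t\nu\Big)dt\qquad\text{for }d>0.
\]
Then $2d_+\le\Psi(d)\le2\exp(96\alpha^{-2}\Theta^2V)\,d_+$. Let $K_z=\Psi\circ D$. Conditions (K1)--(K3) follow from \eqref{eq:Dgraph}, $D(u,0)\ge u/2$ and $D\le2\rho$, respectively.

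Where $D>0$, \eqref{eq:Dder} and \eqref{eq:nu} give
\[
\partial^2K_z=\Psi'(D)\big(12\alpha^{-2}\nu(D)(\partial D)^2+\partial^2D\big)\ge0 .
\]
On each line parallel to an axis, $D$ is continuous and strictly monotone, so $\{D>0\}$ is an open half-line, the whole line, or empty. The continuous function $K_z\ge0$ is convex on that set and zero off it. Hence it is convex on the line. Lemma~\ref{lem:env} now gives (b).

\subsubsection{(b) implies (c)}
If $P$ has order $1$, then \eqref{eq:test} is at least $1-(x_1-x_2)+\mu|x_1-x_2|$. This is at least $1$ for $\mu\ge1$.

\subsubsection{(c) implies (a)}
By \eqref{eq:gap}, $\mu P(\phi(z)+e,z)/|e|\ge1-|e|/2$ for $|z|\le R$ and $e\ne0$. For each sign of $e$, the left side is non-decreasing in $|e|$, so it is at least $1$. Absorbing $\mu$ into $P$, we may assume
\[
P(x,y)\ge|x-\phi(y)|\qquad\text{for }|y|\le R,
\]
where $R$ is as large as we need. For $y<t$ in $[-R,R]$ with $\phi(y)<\phi(t)$, put
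\[
\sigma(y,t)=\frac{\phi(t)-\phi(y)}{t-y},\qquad A(y,t)=\frac{P(\phi(t),y)}{\phi(t)-\phi(y)}\in[1,\infty).
\]
Since $\sigma A=P(\phi(t),y)/(t-y)$, convexity of $P$ in each variable gives
\begin{equation}\label{eq:mono}
A\text{ is non-decreasing in }t,\qquad \sigma A\text{ is non-increasing in }y.
\end{equation}
We show that each scale at which the left and right slopes differ forces $A$, or its reflection, to grow. Since $A$ is bounded, these differences must be summable.

\emph{Step 1: $\phi$ is strictly increasing.} Otherwise, after reflection if necessary, $\phi$ is constant on some $[a,b]$ with $a<b$, and $\phi(t)>\phi(b)$ for $t>b$. For $b<t\le b+1$, \eqref{eq:mono} gives
\[
\frac{t-a}{t-b}=\frac{\sigma(b,t)}{\sigma(a,t)}\le\frac{A(a,t)}{A(b,t)}\le A(a,b+1).
\]
This fails as $t\downarrow b$.

\emph{Step 2: left and right slopes are comparable.} Fix $J=[j_0,j_1]$. For $y<t$ in $J'=[j_0-2,j_1+2]$, we have
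\[
A(y,t)\le A(y,j_1+3)\le\frac{\max_{y'\in J'}P(\phi(j_1+3),y')}{\phi(j_1+3)-\phi(j_1+2)}.
\]
Let $C\ge2$ be an integer that bounds the right side and its analogue under reflection. By \eqref{eq:mono}, $\sigma(y,t)\le C\sigma(y',t)$ for $y'<y<t$ in $J'$. If also $t-y\le(y-y')/(2C)$, this gives $\phi(t)-\phi(y)\le\frac12(\phi(t)-\phi(y'))$, that is,
\[
\phi(t)-\phi(y')\le2(\phi(y)-\phi(y')).
\]
Fix $z\in J$ and $0<u\le1$. Keep $y'=z-u$ and move from $z$ to $z+2u$ in $4C$ equal steps. We obtain $\phi(z+2u)-\phi(z)\le16^C(\phi(z)-\phi(z-u))$.

Write $s_+(t)=s(z,t)$, $s_-(u)=s(z,-u)$ and $I_k=[2^{-k-1},2^{-k}]$. The last bound and its reflection show that
\begin{equation}\label{eq:doubling}
\Lambda^{-1}\le s_+(t)/s_-(u)\le\Lambda\qquad\text{for }u,t\in I_k,\ k\ge0,\qquad\text{where }\Lambda=2\cdot16^C .
\end{equation}

\emph{Step 3: a chain inequality.} For $0<u,t\le1$, let
\[
\Gamma(u,t)=\log\frac{s_+(t)}{\sigma(z-u,z+t)}=-\log\Big(1-\frac{u}{u+t}\,\xi\Big),\qquad\xi=1-\frac{s_-(u)}{s_+(t)}<1,
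\]
and put $\Gamma(0,t)=0$. From $x\le-\log(1-x)\le x/(1-x)$ we get
\begin{equation}\label{eq:Gamma}
\frac{u}{u+t}\,\xi\le\Gamma(u,t)\le\frac ut\,\xi_+ .
\end{equation}
Take $0=u_0<u_1<\dots<u_N\le1$ and $0<t_1<\dots<t_N\le1$. The second part of \eqref{eq:mono} gives
\[
\log A(z-u_j,z+t_j)-\log A(z-u_{j-1},z+t_j)\ge\Gamma(u_j,t_j)-\Gamma(u_{j-1},t_j).
\]
Sum over $j$, and use the first part of \eqref{eq:mono} together with $1\le A\le C$. This yields
\begin{equation}\label{eq:chain}
\sum_{j=1}^N\Gamma(u_j,t_j)\le\log C+\sum_{j=2}^N\Gamma(u_{j-1},t_j).
\end{equation}

\emph{Step 4: summing over scales.} On $(0,\infty)$, use the metric
\[
d(x,x')=1-\min(x/x',x'/x)=1-\exp(-|\log x-\log x'|).
\]
Let $d_k$ be the maximum of $d(s_-(u),s_+(t))$ over $u,t\in I_k$, attained at $(\hat u_k,\hat t_k)$. The set $Z_k=s_-(I_k)\cup s_+(I_k)$ has $d$-diameter at most $2d_k$, and it meets $Z_{k+1}$. Since $\xi_+\le d(s_-(u),s_+(t))$, the upper bound in \eqref{eq:Gamma} gives
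\begin{equation}\label{eq:cross}
\Gamma(\hat u_l,\hat t_k)\le2^{-9}\cdot2\sum_{i=k}^ld_i\qquad\text{for }l\ge k+10 .
\end{equation}

Fix $k_*\ge0$ and let $\Sigma=\sum_{k=0}^{k_*}d_k$. Split $\{0,\dots,k_*\}$ into $20$ classes, according to the residue of $k$ modulo $10$ and to whether $s_-(\hat u_k)\le s_+(\hat t_k)$.

Consider a class in which this inequality holds. For its members, $\xi=d_k$ and $\hat u_k/(\hat u_k+\hat t_k)\ge1/3$, so $\Gamma(\hat u_k,\hat t_k)\ge d_k/3$. Apply \eqref{eq:chain} to the pairs $(\hat u_k,\hat t_k)$ in order of decreasing $k$, and bound the last sum by \eqref{eq:cross}. Each index $i$ lies in at most two of the ranges $[k,l]$ between consecutive members. Hence
\[
\frac13\sum_{k\text{ in the class}}d_k\le\log C+\frac{\Sigma}{128}.
\]
Reflection exchanges $s_+$ and $s_-$, so the other classes obey the same bound. Adding the $20$ bounds gives $\Sigma/3\le20\log C+5\Sigma/32$. Since $k_*$ was arbitrary,
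\[
\sum_{k\ge0}d_k\le120\log C\qquad\text{for every }z\in J.
\]

For $x,x'\in(0,\gamma]$ we have $|x-x'|\le\gamma\,d(x,x')$. Thus $\sum_k\omega_k(z)\le240\gamma\log C$. For $1\le x\le\Lambda$ we have $\log x\le\Lambda(1-1/x)$. So by \eqref{eq:doubling}, the set $\log Z_k$ has diameter at most $2\Lambda d_k$. Therefore
\[
s(z,h)\ge C^{-240\Lambda}\min_{z'\in J}s(z',1)>0\qquad\text{for }0<|h|\le1 .
\]
Both parts of \eqref{eq:dini} hold. \qed

\subsection{Proof of Theorem 4}
Let $q=\sqrt\kappa$ and $p=2/(1+q)$. Then $2-p=qp$ and $p(1-q)=2(p-1)$. For $(\xi,\zeta)\in\R^2$, put $M=\max(\xi,\zeta)$ and $N=\min(\xi,\zeta)$, and define
\[
U_0(\xi,\zeta)=\begin{cases}
0,&M\le0,\\
M^{p-1}(N+qM),&0<M\le1,\\
(p-1)\xi\zeta+qp(\xi+\zeta)-q(p-1),&M\ge1.
\end{cases}
\]
The last two formulas agree at $M=1$. Let $U=(U_0)_+$. This function is symmetric, and
\begin{equation}\label{eq:Ubound}
U(\xi,\zeta)\le2(|\xi|+|\zeta|)+(\xi\zeta)_+,\qquad U(\xi,0)=q\xi^p\quad\text{for }0\le\xi\le1 .
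\end{equation}

We first check that $U(\xi,\cdot)$ is convex. For $\xi\ge1$, $U_0(\xi,\cdot)$ is affine. Let $\xi<1$. On $[\xi_+,1]$, $U_0(\xi,\cdot)$ equals $\psi(\zeta)=\xi\zeta^{p-1}+q\zeta^p$, and in the interior of this interval
\[
\psi''(\zeta)=(p-1)qp\,\zeta^{p-3}(\zeta-\xi)\ge0 .
\]
For $\zeta\ge1$ it is the tangent line of $\psi$ at $1$. If $0<\xi<1$, then for $\zeta\le\xi$ it is affine with slope $\xi^{p-1}=\psi'(\xi)$. So it is convex on $\R$. If $\xi\le0$, then $U(\xi,\cdot)$ is non-negative and convex on $[0,\infty)$ and vanishes on $(-\infty,0]$. So it is convex as well. By symmetry, $U$ is separately convex.

Next, $U(\xi,\zeta)=0$ whenever $\zeta\ge0$ and $\xi\le-q\zeta$. This is clear for $\zeta\le1$. For $\zeta\ge1$, $U_0$ increases in $\xi$, and $U_0(-q\zeta,\zeta)=-q(p-1)(\zeta-1)^2\le0$. By symmetry, $U$ also vanishes whenever $\xi\ge0$ and $\zeta\le-q\xi$.

Given $J$, take $\delta\le1$ as in the hypothesis. For $z\in J$, let $b=\sup_{0<|h|\le\delta}s(z,h)\in(0,\gamma]$. Then $q^2b\le s(z,h)\le b$ for $0<|h|\le\delta$. Define
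\[
K_z(u,v)=q^{-1}U(u,-qbv).
\]
Let $u=\phi(z+v)-\phi(z)$ and $\zeta=-qbv$. If $-\delta\le v\le0$, then $\zeta\ge0$ and $u\le q^2bv=-q\zeta$. If $0\le v\le\delta$, then $0\le u\le bv$, so $\zeta\le-qu$. In both cases $K_z(u,v)=0$, which is (K1). Conditions (K2) and (K3) follow from \eqref{eq:Ubound}. Lemma~\ref{lem:env} gives the penalty, and Theorem~\ref{thm:general}(ii) gives the error bound. \qed

\medskip
\emph{Verification of \eqref{eq:leaky}.} The function $U_\infty=M_+^{p-1}(N+qM)_+$ is the pointwise limit of $t^pU(\xi/t,\zeta/t)$ as $t\to\infty$. So it is separately convex, and with $(\xi,\zeta)=(x,-qy)$ it vanishes on the graph of leaky ReLU. Suppose that $e=x-\phi(y)=\min(\xi+q\zeta,\xi+\zeta/q)$ is positive. Then $N+qM\ge qe$ and $M\ge e/2$, so $U_\infty\ge qe^p/2$. The second term of \eqref{eq:leaky} is jointly convex because $\phi$ is convex, and it covers $e<0$.

\subsection{Proof of Theorem 5}
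By reflection, it suffices to treat the first hypothesis. Translate the arguments of $P$ so that $z=\phi(z)=0$. Let $q=\sqrt{a/b}$ and $p=2/(1+q)$. We show that, for some $x_0>0$ depending only on $a,b,\delta$,
\begin{equation}\label{eq:flat}
P(x,0)\le\bar P\,(x/x_0)^p\qquad\text{for }0<x\le x_0 .
\end{equation}
Note that each $x\in(0,b\delta]$ equals $\phi(t)$ for some $t\in(0,x/b]$.

If $a=0$, take $x_0=b\delta$. Then $\phi(-\delta)=0$. Convexity in the second variable and then in the first gives
\[
P(x,0)\le\frac{t}{t+\delta}P(x,-\delta)\le\frac{x}{x_0}\cdot\frac{x}{x_0}P(x_0,-\delta),
\]
which implies \eqref{eq:flat}.

If $a>0$, take $x_0=qb\delta$ and put $Q(\xi,\zeta)=P(\xi,-\zeta/(qb))$. Then $Q\le\bar P$ on $[0,x_0]^2$. For $\xi,\zeta\in[0,x_0]$, the hypothesis shows that $Q(\cdot,\zeta)$ has a zero in $[-q\zeta,0]$ and that $Q(\xi,\cdot)$ has a zero in $[-q\xi,0]$. Hence, for $0<\xi\le\xi'\le x_0$ and $0\le\zeta\le\zeta'\le x_0$,
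\[
Q(\xi,\zeta)\le\frac{\xi+q\zeta}{\xi'+q\zeta}\,Q(\xi',\zeta),\qquad
Q(\xi,\zeta)\le\frac{\zeta+q\xi}{\zeta'+q\xi}\,Q(\xi,\zeta').
\]
Let $\lambda\ge1$ and $\lambda x\le x_0$. Passing from $(x,x)$ through $(\lambda x,x)$ to $(\lambda x,\lambda x)$ gives
\[
Q(x,x)\le\chi(\lambda)\,Q(\lambda x,\lambda x),\qquad\chi(\lambda)=\frac{1+q\lambda}{\lambda(\lambda+q)} .
\]
Here $\chi(1)=1$ and $\chi'(1)=-p$. Iterate $N$ times with $\lambda=(x_0/x)^{1/N}$ and let $N\to\infty$. This yields $Q(x,x)\le\bar P(x/x_0)^p$. Since $P(x,0)=Q(x,0)\le Q(x,x)$, we obtain \eqref{eq:flat}.

Finally, use \eqref{eq:gap} with
\[
e=\min\Big\{1,\ x_0,\ \big(x_0^p/(4\mu\bar P)\big)^{1/(p-1)}\Big\}.
\]
Then $e^2/2\le e/2$, and \eqref{eq:flat} gives $\mu P(e,0)\le e/4$. So $\Delta_P(z,\mu)\ge e/4$. Since $1/(p-1)=r(a/b)$, the theorem follows. \qed

\end{document}
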